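\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Strong consistency of a normalized total least squares estimator for an errors-in-variables regression model with collinearity and an arbitrary error structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we estimate the whole solution set of a collinear errors-in-variables model whose error matrix is an arbitrary known linear image of independent noise of unknown scale. This covers any pattern of exact entries, row-dependent singular covariances, correlated rows, and Hankel structure. We show that the total least squares (TLS) estimator can be inconsistent in this setting, and that dividing its objective function by the residual degrees of freedom removes the defect. The resulting strong consistency theorem needs only second moments, and it contains Aishima's theorem on the truncated singular value decomposition with exact rows. With moments of order above four, the required signal strength drops from order $m$, the sample size, to any order above $\sqrt{m\log m}$. For Gaussian noise, we find the separation needed to tell two solution sets apart, up to a constant factor, for each error structure.
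\end{abstract}

\noindent
{\em Keywords}: Total least squares, structured low rank approximation, orthogonal projections, collinearity, strong consistency

\section{Introduction}
The subject of this paper is the large sample behavior of solutions of $AX\approx B$, where both $A\in\R^{m\times n}$ and $B\in\R^{m\times\ell}$ are observed with random errors. When the exact coefficient matrix has collinear columns, the exact solutions form an affine set, and the natural aim is to recover this set. The errors are often far from homogeneous. Some entries are exact, the accuracy changes from row to row, and one measurement may enter several rows.

On the numerical side, the total least squares (TLS) method~\cite{GV1980} has been adapted to all these situations. Exact rows and columns can be treated by orthogonal projections and the singular value decomposition (SVD)~\cite{Demmel1987}. General affine structures with weights and fixed entries are treated by variable projection~\cite{UM2014}, and singular covariance matrices are studied in geodesy~\cite{Snow2012}.

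The statistical theory covers much less. Gleser~\cite{Gleser1981} proved strong consistency for independent and identically distributed (i.i.d.) rows of errors. Later work treats weaker signals~\cite{Shklyar2018}, certain weighted and structured errors~\cite{KH2004,KMH2005}, and exact rows and columns~\cite{Aishima2023a}, always for a unique solution. Under collinearity, the minimal norm solution is treated in~\cite{Park2011}. Aishima~\cite{Aishima2023b} proved strong consistency of the whole solution set when a fixed number of rows are exact and the others have i.i.d.\ isotropic errors.

Our contribution is to extend the last result to an arbitrary linear error structure. The usual TLS estimator cannot serve for this purpose, since a simple pattern of exact entries makes it inconsistent (Proposition~\ref{prop:counter}). We therefore divide the objective function by its degrees of freedom, which does not change the minimizer in the model of~\cite{Aishima2023b}. The main result, Theorem~\ref{thm:main}, gives strong consistency under second moments, without stationarity, nonsingularity of the covariance, or convergence of the Gram matrix. Theorem~\ref{thm:rate} gives an error bound that admits much weaker signals, and Theorem~\ref{thm:lower} gives a matching lower bound for Gaussian noise. The main difficulty is that the objective function is discontinuous and may be arbitrarily ill-conditioned. We avoid continuity arguments by counting the projectors that occur in it.

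Section~\ref{sec:prev} recalls the known results, and Section~\ref{sec:model} introduces the model and the estimator. The proofs occupy Section~\ref{sec:main}, and Section~\ref{sec:conclusion} closes the paper.

\section{Previous study}\label{sec:prev}
We write $\Ra(\cdot)$, $\Nu(\cdot)$, and $\dagger$ for the range, the null space, and the Moore--Penrose inverse, and $\|\cdot\|$ for the Euclidean or spectral norm. The letter $c$ denotes nonrandom positive constants that do not depend on $m$ and may change from line to line.

\subsection{Collinearity and exact rows}
Let
\begin{align}\label{eq:model}
\bar AX=\bar B,\quad \rank(\bar A)=r\le n,\quad
\bar C:=[\bar A\ \ \bar B],\quad C:=[A\ \ B]=\bar C+E,
\end{align}
where $\bar C$ is nonrandom and only $C$ is observed. Put $d:=n+\ell$ and $q:=d-r$, and let $\mathcal S$ be the set of $d\times q$ matrices with orthonormal columns. For all large $m$, we suppose that $\Nu(\bar C)=\Ra(\bar Z)$ for one fixed $\bar Z\in\mathcal S$. A matrix $Y\in\mathcal S$ represents the set
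\begin{align*}
\mathcal X(Y):=\left\{X\in\R^{n\times\ell}\ \middle|\ \Ra\left(\begin{bmatrix}-X\\ I_\ell\end{bmatrix}\right)\subset\Ra(Y)\right\},
\end{align*}
and $\mathcal X(\bar Z)$ is the solution set of $\bar AX=\bar B$. We measure the error of $Y$ by the sine of the largest principal angle,
\begin{align*}
\theta(Y):=\|YY^\top-\bar Z\bar Z^\top\|=\|(I-\bar Z\bar Z^\top)Y\|.
\end{align*}

Let the columns of $P$ be an orthonormal basis of the null space of the error-free rows of $C$, with $P=I$ if there are none. Put $G:=P^\top C^\top CP$ and $\bar G:=P^\top\bar C^\top\bar CP$, and let $\lambda_m$ be the smallest positive eigenvalue of $\bar G$. We disregard the case $\bar G=0$, in which the exact rows already determine the solution set.

\begin{theorem}[{\cite[Theorem~4]{Aishima2023b}}]\label{thm:aishima}
Suppose that the first $k<r$ rows of $E$ vanish and the first $k$ rows of $A$ are linearly independent. Suppose that the other rows of $E$ are i.i.d.\ with mean zero and covariance $\sigma^2I_d$, and that $m^{-1}\bar G$ converges to a matrix of rank $r-k$. Let $V$ consist of orthonormal eigenvectors for the $q$ smallest eigenvalues of $G$. Then $\theta(PV)\to0$ with probability one.
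\end{theorem}

\subsection{Weaker signals, weighted errors, and structured errors}
The following results all concern $r=n$. Shklyar~\cite[Theorems~3.6 and~3.7]{Shklyar2018} considers independent rows with bounded $p$th moments and one common covariance matrix $\Sigma$, which may be singular provided that $\rank(\Sigma\bar Z)=\ell$. He proves strong consistency if
\begin{align}\label{eq:shklyar}
\sum_m\lambda_m^{-p/2}<\infty\quad(2\le p\le4)
\qquad\text{or}\qquad
\sum_m(\sqrt m/\lambda_m)^{p/2}<\infty\quad(p\ge4).
\end{align}
Kukush and Van Huffel~\cite{KH2004} allow the covariance to vary among independent rows, with exact entries that form whole columns. Kukush, Markovsky, and Van Huffel~\cite{KMH2005} treat affine structures under additional assumptions, which cover Toeplitz, Hankel, unstructured, and exact blocks.

These works leave two problems.
\begin{itemize}
\item Consistency of the solution set under constraints other than exact rows is proposed as future work in~\cite[\S5]{Aishima2023b}.
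\item Weakening the consistency conditions for weighted and structured TLS is proposed as future work in~\cite[\S1]{Shklyar2018}.
\end{itemize}
We address both in a single model.

\section{Formulation of a structured model and its optimization problem}\label{sec:model}
In \eqref{eq:model}, let
\begin{align*}
E=\F(\xi),\quad \xi=(\xi_1^\top,\ldots,\xi_N^\top)^\top,\quad \xi_i\in\R^s,
\end{align*}
where $\F:\R^{sN}\to\R^{m\times d}$ is a known nonzero linear map. The integers $n,\ell,r,s$ are fixed and known, and $N=O(m)$. Both $\F$ and $\bar C$ may change with $m$ in any way that keeps $\Nu(\bar C)=\Ra(\bar Z)$. We write $\|\F\|:=\max_{\|\eta\|=1}\|\F(\eta)\|_{\rm F}$.

\begin{assumption}\label{as:noise}
The vectors $\xi_1,\xi_2,\ldots$ are independent, with mean zero and covariance $\sigma^2I_s$ for an unknown $\sigma>0$. There is a random variable $\varrho\ge0$ with $\Ex\varrho^2<\infty$ such that $\Pb(\|\xi_i\|>t)\le\Pb(\varrho>t)$ for all $i$ and $t$.
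\end{assumption}

The second condition is automatic for i.i.d.\ vectors. Every positive semidefinite matrix can occur as the covariance of $\vc(E)$. We call $\F$ \emph{row-wise} if $N=m$ and the $i$th row of $\F(\eta)$ is $(F_i\eta_i)^\top$ for a fixed sequence $F_1,F_2,\ldots\in\R^{d\times s}$. Diagonal matrices $F_i$ with entries $0$ and $1$ give every pattern of exact entries. Hankel errors correspond to $s=1$ and $\F(\eta)_{ij}=\eta_{i+j-1}$.

For $Y\in\mathcal S$, let $T_Y$ be the matrix of the map $\eta\mapsto\vc(\F(\eta)Y)$, and define
\begin{align*}
Q(Y)&:=\min\{\|\eta\|^2\mid(C-\F(\eta))Y=0\},\\
D(Y)&:=\min\{\|\eta\|^2\mid(\bar C-\F(\eta))Y=0\},\\
\nu(Y)&:=\rank(T_Y)\le mq,
\end{align*}
with $\min\emptyset=\infty$. These quantities depend only on $\Ra(Y)$. Here $Q$ is the TLS objective function, $D$ is its noiseless counterpart, and $\nu$ counts the degrees of freedom of the residual $CY$. We call $Y$ \emph{feasible} if $D(Y)<\infty$, and we put $\bar\nu:=\nu(\bar Z)$.

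The TLS problem with the rank constraint $\rank(C-\F(\eta))\le r$ amounts to minimizing $Q$. We denote any minimizer by $Z_{\rm tls}$. One exists, because $\mathcal S$ is compact and the sublevel sets of $Q$ are closed.

Let $m\ge3$ and $h:=\log m$. Our \emph{normalized TLS estimator} is any $Z\in\mathcal S$ such that
\begin{align}\label{eq:estimator}
J(Z)\le(1+m^{-1})\inf_{Y\in\mathcal S}J(Y),\qquad J(Y):=\frac{Q(Y)}{\nu(Y)+h}.
\end{align}
Thus $J$ is a version of the classical residual mean square. The factor $1+m^{-1}$ is included because the infimum need not be attained. Such a $Z$ exists if the infimum is positive, and $Z_{\rm tls}$ qualifies if it is zero. All results below hold simultaneously for all choices of $Z$.

\begin{assumption}\label{as:structure}
At least one of the following holds.
\begin{itemize}
\item[\rm(a)] There is a constant $\kappa\ge1$ such that $\nu(Y)+h\le\kappa(\bar\nu+h)$ for all $m$ and all feasible $Y$.
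\item[\rm(b)] The map $\F$ is row-wise.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (a) excludes no structure. For any sequence of maps $\F$, it holds with $\kappa=1$ for almost every subspace $\Ra(\bar Z)$. Indeed, $T_Y$ is linear in $Y$, so for each $m$ its rank is maximal outside the zero set of a nonzero polynomial. Condition (a) also holds whenever $\liminf\bar\nu/m>0$.
\end{remark}

The convergence of $m^{-1}\bar G$ is replaced by a one-sided condition.

\begin{assumption}\label{as:signal}
For every $\epsilon>0$, $\liminf_{m\to\infty}m^{-1}\inf\{D(Y)\mid\theta(Y)\ge\epsilon\}>0$.
\end{assumption}

The last assumption is used only for weaker signals and rates.

\begin{assumption}\label{as:rate}
One of the following holds, and $b_m$ is defined accordingly.
\begin{itemize}
\item[\rm(i)] $\Ex\varrho^p<\infty$ for some $p>2$, and $b_m:=m^{2/p}h^{3/2}$.
\item[\rm(ii)] The vector $\xi$ is Gaussian, and $b_m:=h$.
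\end{itemize}
\end{assumption}

In the results stated under (ii), $\xi$ may even be a different centered Gaussian vector with covariance $\sigma^2I$ for each $m$, with any dependence between different values of $m$.

\section{Consistency analysis for the normalized TLS solution}\label{sec:main}

\subsection{Projection form of the optimization problem}
Let $\Pi(Y):=T_Y^\dagger T_Y$, the orthogonal projector onto $\Nu(T_Y)^\perp$, and put
\begin{align*}
\bar\Pi:=\Pi(\bar Z),\qquad \Gamma(Y):=\|\Pi(Y)-\bar\Pi\|_{\rm F}.
\end{align*}
Since $\Gamma(Y)^2=\nu(Y)+\bar\nu-2\tr(\Pi(Y)\bar\Pi)$ and $0\le\tr(\Pi(Y)\bar\Pi)\le\min(\nu(Y),\bar\nu)$, we have
\begin{align}\label{eq:Gamma}
|\nu(Y)-\bar\nu|\le\Gamma(Y)^2\le2mq.
\end{align}
The first lemma is the usual elimination of the correction $\eta$, as in~\cite{KMH2005,UM2014}, with no rank condition on $T_Y$.

\begin{lemma}\label{lem:proj}
We have $Q(Y)<\infty$ if and only if $Y$ is feasible. For feasible $Y$ and $u(Y):=T_Y^\dagger\vc(\bar CY)$,
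\begin{align}\label{eq:QD}
D(Y)=\|u(Y)\|^2,\qquad Q(Y)=D(Y)+2u(Y)^\top\xi+\xi^\top\Pi(Y)\xi.
\end{align}
Moreover, every $Y\in\mathcal S$ satisfies
\begin{align}\label{eq:Dlambda}
\|\F\|^2D(Y)\ge\lambda_m\theta(Y)^2.
\end{align}
\end{lemma}
\begin{proof}
The constraint in $Q(Y)$ is $T_Y\eta=\vc(\bar CY)+T_Y\xi$. It is solvable exactly when $\vc(\bar CY)\in\Ra(T_Y)$, and its minimal norm solution is then $u(Y)+\Pi(Y)\xi$. The same statement with $\xi=0$ applies to $D(Y)$. Since $\Pi(Y)u(Y)=u(Y)$, we obtain \eqref{eq:QD}.

For \eqref{eq:Dlambda}, we may take $Y$ feasible. Then $\bar CY=\F(u(Y))Y$. Hence the exact rows annihilate $Y$, so that $\Ra(Y)\subset\Ra(P)$, and $\|\bar CY\|_{\rm F}^2\le\|\F\|^2D(Y)$. The columns of $Y_\perp:=(I-\bar Z\bar Z^\top)Y$ lie in $\Ra(P)\cap\Nu(\bar C)^\perp$. Therefore $\|\bar CY\|_{\rm F}^2=\|\bar CY_\perp\|_{\rm F}^2\ge\lambda_m\|Y_\perp\|_{\rm F}^2\ge\lambda_m\theta(Y)^2$.
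\end{proof}

\begin{remark}\label{rem:special}
The model of Theorem~\ref{thm:aishima} is row-wise, with $F_i=0$ for $i\le k$ and $F_i=I_d$ for $i>k$. Here $\nu\equiv(m-k)q$, and $Q(Y)$ equals $\|CY\|_{\rm F}^2$ if $\Ra(Y)\subset\Ra(P)$ and $\infty$ otherwise. By Ky Fan's minimum principle, $PV$ minimizes both $Q$ and $J$. Moreover, $\|\F\|=1$ and $\rank(\bar G)=r-k$, so $\lambda_m/m$ has a positive limit. By \eqref{eq:Dlambda}, Assumptions~\ref{as:noise}--\ref{as:signal} all hold. Thus Theorem~\ref{thm:aishima} is a special case of Theorem~\ref{thm:main} below, with the same estimator.
\end{remark}

\subsection{Deterministic analysis of the family of projectors}
For feasible $Y$, let $w(Y):=u(Y)/\|u(Y)\|$, with $w(Y):=0$ if $u(Y)=0$. Let $\mathcal P_m$ consist of the zero matrix and the orthogonal projectors
\begin{align*}
\Pi(Y)\quad\text{and}\quad\Pi(Y)-w(Y)w(Y)^\top\qquad(Y\text{ feasible}).
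\end{align*}
This set is not random. The map $Y\mapsto\Pi(Y)$ can jump, so a fine net of $\mathcal S$ need not give a fine net of $\mathcal P_m$. We use instead the following bound of Warren type~\cite[Theorem~6.2.1]{Matousek2002}: if $M\ge g\ge2$, then $M$ real polynomials of degree at most $\delta$ in $g$ variables take at most $(50\delta M/g)^g$ sign vectors in $\{-,0,+\}^M$. Counting signs is a standard tool in learning theory~\cite{GJ1995}, and covering bounds for general rational maps are given in~\cite{ZK2023}.

\begin{lemma}\label{lem:net}
Let $a:=8dq$. For all large $m$, whatever $\F$ and $\bar C$ are, $\mathcal P_m$ has a subset of at most $m^a$ elements that approximates each element of $\mathcal P_m$ within $m^{-2}$ in the Frobenius norm.
\end{lemma}
\begin{proof}
Let $v:=\vc(\bar CY)$. If $Y$ is feasible and $u(Y)\ne0$, then $v=T_Yu(Y)\ne0$, and
\begin{align*}
\Nu\bigl((\|v\|^2I-vv^\top)T_Y\bigr)=\{\eta\mid T_Y\eta\in{\rm span}(v)\}=\Nu(T_Y)\oplus{\rm span}(u(Y)).
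\end{align*}
The projector onto the orthogonal complement of this space is $\Pi(Y)-w(Y)w(Y)^\top$. Thus $\mathcal P_m$ is the union of $\{0\}$ and two families of the following kind. A matrix $U(Y)$ with $sN$ columns has polynomial entries of degree at most three in $Y$, and the family consists of the projectors onto $\Nu(U(Y))^\perp$ for $Y$ in some subset of $\R^{d\times q}$.

For such a family, let $S:=U^\top U$. Let $e_j$ be the sum of the principal minors of $S$ of order $j$, with $e_0=1$, and put
\begin{align*}
R_\rho:=\sum_{j=0}^\rho(-1)^je_{\rho-j}S^j\qquad(0\le\rho\le sN).
\end{align*}
Both $e_\rho$ and the entries of $R_\rho$ are polynomials in $Y$ of degree at most $6sN$. Since $S$ is positive semidefinite, its rank is the largest $\rho$ with $e_\rho>0$. For this $\rho$, we have $R_\rho=\prod_{i=1}^\rho(\mu_iI-S)$ and $e_\rho=\prod_{i=1}^\rho\mu_i$, where the $\mu_i$ are the positive eigenvalues of $S$. Hence $R_\rho/e_\rho$ is the orthogonal projector onto $\Nu(U)$.

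Let $L:=sNm^2$, and consider the $O(m^6)$ polynomials
\begin{align*}
e_\rho,\qquad(R_\rho)_{ij}-(l/L)e_\rho\qquad(0\le\rho\le sN,\ \ 1\le i,j\le sN,\ \ l=-L,\ldots,L).
\end{align*}
Suppose that two points $Y$ give the same sign vector. They then give the same rank. The entries of a projector lie in $[-1,1]$, so corresponding entries of the two projectors differ by at most $1/L$. Their Frobenius distance is therefore at most $sN/L=m^{-2}$. There are at most $(cm^7)^{dq}$ sign vectors. Choose one point of the subset for each sign vector that occurs on it. Since $2(cm^7)^{dq}+1\le m^a$ for large $m$, the lemma follows.
\end{proof}

\subsection{Statistical analysis for structured noise}
We need a bound for one quadratic form. The next lemma is a variant of known Bernstein-type inequalities for $U$-statistics~\cite{GLZ2000}. We give a direct proof by the standard random partition argument, as used in~\cite{RV2013}.

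Write $\|x\|_{L^t}:=(\Ex\|x\|^t)^{1/t}$. For $t\ge2$ and independent centered real variables with $|x_i|\le\alpha_i$, the moment forms of the Bernstein and Hoeffding inequalities are
\begin{align}\label{eq:BH}
\Bigl\|\sum_i x_i\Bigr\|_{L^t}\le c\Bigl(t\sum_i\Ex x_i^2\Bigr)^{1/2}+ct\max_i\alpha_i,\qquad
\Bigl\|\sum_i x_i\Bigr\|_{L^t}\le c\Bigl(t\sum_i\alpha_i^2\Bigr)^{1/2}.
\end{align}

\begin{lemma}\label{lem:quad}
Let $\zeta$ have independent centered blocks $\zeta_1,\ldots,\zeta_N\in\R^s$ with $\Cov(\zeta_i)\preceq I$, $\|\zeta_i\|\le K$, and $\Ex\|\zeta_i\|^4\le\beta$, where $K,\beta\ge1$. If $M$ is symmetric, $\|M\|\le1$, and $t\ge\max(2,\log(sN))$, then
\begin{align*}
\Pb\Bigl(|\zeta^\top M\zeta-\Ex\zeta^\top M\zeta|>c\bigl(\|M\|_{\rm F}\sqrt{\beta t}+K^2t^{3/2}\bigr)\Bigr)\le e^{-t},
\end{align*}
where $c$ depends only on $s$.
\end{lemma}
\begin{proof}
Fix $f\ge0$. Let $\phi<\infty$ be the supremum of $\|\zeta^\top M\zeta-\Ex\zeta^\top M\zeta\|_{L^t}$ over symmetric $M$ with $\|M\|\le1$ and $\|M\|_{\rm F}\le f$. Take such an $M$, with $s\times s$ blocks $M_{ij}$. By \eqref{eq:BH}, the centered sum of the diagonal terms $\zeta_i^\top M_{ii}\zeta_i$ has $L^t$ norm at most $c(f\sqrt{\beta t}+K^2t)$.

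For $\Lambda\subset\{1,\ldots,N\}$, form $M_\Lambda$ by keeping the blocks with $i\in\Lambda$ and $j\notin\Lambda$ and setting the others to zero. Then $\|M_\Lambda\|\le1$ and $\|M_\Lambda\|_{\rm F}\le f$. The off-diagonal sum $\sum_{i\ne j}\zeta_i^\top M_{ij}\zeta_j$ has mean zero and equals four times the average of $\zeta^\top M_\Lambda\zeta$ over all $\Lambda$.

The vector $v:=M_\Lambda\zeta$ is supported on the blocks in $\Lambda$ and depends only on the $\zeta_j$ with $j\notin\Lambda$. Conditioning on these and using \eqref{eq:BH}, we get
\begin{align*}
\|\zeta^\top v\|_{L^t}\le c\sqrt t\,\|v\|_{L^t}+ctK\Bigl\|\max_l|v_l|\Bigr\|_{L^t},
\end{align*}
where $v_l$ are the scalar entries of $v$. Each row of $M_\Lambda$ has norm at most one, so the second bound in \eqref{eq:BH} gives $\|v_l\|_{L^t}\le cK\sqrt t$. The maximum costs a further factor $(sN)^{1/t}\le e$. Next, $\Ex\|v\|^2\le f^2$, and $M_\Lambda^\top M_\Lambda$ is admissible in the definition of $\phi$. Hence $\|v\|_{L^t}^2\le\|v^\top v\|_{L^t}\le f^2+\phi$. Altogether,
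\begin{align*}
\phi\le c\bigl(f\sqrt{\beta t}+K^2t^{3/2}+\sqrt{t\phi}\bigr).
\end{align*}
Since $c\sqrt{t\phi}\le\phi/2+c^2t/2$, we obtain $\phi\le c(f\sqrt{\beta t}+K^2t^{3/2})$. Markov's inequality completes the proof.
\end{proof}

Let $W(M):=\xi^\top M\xi-\sigma^2\tr M$, and let $\mathcal M_m$ be the set of differences of two elements of $\mathcal P_m$. Every $M\in\mathcal M_m$ is symmetric with $\|M\|\le1$. The next lemma takes the place of the convergence of $m^{-1}G$ in~\cite{Aishima2023b,Gleser1981}.

\begin{lemma}\label{lem:uniform}
Under Assumption~\ref{as:noise}, with probability one, $\|\xi\|^2=O(m)$ and
\begin{align}\label{eq:unif1}
\sup_{M\in\mathcal M_m}|W(M)|=o(m).
\end{align}
If Assumption~\ref{as:rate} also holds, then with probability one, for all large $m$,
\begin{align}\label{eq:unif2}
|W(M)|\le c\sigma^2\bigl(\|M\|_{\rm F}\sqrt h+b_m\bigr)\qquad(M\in\mathcal M_m).
\end{align}
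In the Gaussian case, $c$ depends only on $d$.
\end{lemma}
\begin{proof}
By scaling, let $\sigma=1$. Let $\mathcal M_m'$ be the set of the at most $m^{2a}$ differences of elements of the subset in Lemma~\ref{lem:net}. Each $M\in\mathcal M_m$ is within Frobenius distance $2m^{-2}$ of some $M'\in\mathcal M_m'$, and then $|W(M)-W(M')|\le2m^{-2}(\|\xi\|^2+sN)$. Once $\|\xi\|^2=O(m)$ is known, it therefore suffices to treat $\mathcal M_m'$. Put $t:=(2a+2)h$. If a bound fails with probability at most $2e^{-t}$ for each $M\in\mathcal M_m'$, then it fails somewhere on $\mathcal M_m'$ with probability at most $2m^{-2}$. By the Borel--Cantelli lemma, it eventually holds on all of $\mathcal M_m'$ with probability one.

In the Gaussian case, the Hanson--Wright inequality~\cite{RV2013} gives $\Pb(|W(M)|>c(\|M\|_{\rm F}\sqrt t+t))\le2e^{-t}$ for $\|M\|\le1$, with an absolute constant $c$. Applying it to $M=I$ and to $\mathcal M_m'$ proves all the claims. No relation between different values of $m$ is used.

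In the general case, the quantile transform on an enlarged probability space gives i.i.d.\ copies $\varrho_i$ of $\varrho$ with $\|\xi_i\|\le\varrho_i$. The strong law of large numbers yields $\limsup\|\xi\|^2/m\le c$. For $K\ge1$, define
\begin{align*}
\tau:=\Ex\varrho^21_{\{\varrho>K\}},\qquad
\mu_i:=\Ex\xi_i1_{\{\|\xi_i\|\le K\}},\qquad
\zeta_i:=\xi_i1_{\{\|\xi_i\|\le K\}}-\mu_i.
\end{align*}
Then $\|\zeta_i\|\le2K$. Since $\Ex\xi_i=0$, we have $\|\mu_i\|\le\min(\sqrt\tau,\tau/K)$. The matrix
\begin{align*}
I-\Cov(\zeta_i)=\Ex\xi_i\xi_i^\top1_{\{\|\xi_i\|>K\}}+\mu_i\mu_i^\top
\end{align*}
is positive semidefinite with trace at most $2\tau$. Consequently,
\begin{align}\label{eq:trunc}
|W(M)|\le|\zeta^\top M\zeta-\Ex\zeta^\top M\zeta|+\|\xi-\zeta\|\bigl(2\|\xi\|+\|\xi-\zeta\|\bigr)+2N\tau.
\end{align}

To prove \eqref{eq:unif1}, fix $K$. By Lemma~\ref{lem:quad} and $\|M\|_{\rm F}^2\le sN$, the first term of \eqref{eq:trunc} is $O(\sqrt{mh})$ uniformly on $\mathcal M_m'$. Moreover,
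\begin{align*}
\|\xi-\zeta\|^2\le2\sum_{i\le N}\varrho_i^21_{\{\varrho_i>K\}}+2N\tau,
\end{align*}
so the strong law gives $\limsup\|\xi-\zeta\|^2/m\le c\tau$. Hence $\limsup m^{-1}\sup_M|W(M)|\le c(\sqrt\tau+\tau)$ with probability one, where $c$ does not depend on $K$. Letting $K\to\infty$ through the integers proves \eqref{eq:unif1}.

Under Assumption~\ref{as:rate}(i), take $K:=m^{1/p}$, so that $\tau\le cm^{2/p-1}$. With probability one, $\varrho_i=o(i^{1/p})$, and thus $\max_{i\le N}\varrho_i\le K$ for large $m$. Then $\xi_i-\zeta_i=\mu_i$ and $\|\xi-\zeta\|\le\sqrt N\tau/K\le cm^{1/p-1/2}$. The last two terms of \eqref{eq:trunc} are therefore $O(m^{2/p})=o(b_m)$. Lemma~\ref{lem:quad} applies with $\beta=c\max(1,K^{4-p})$ and bounds the first term by $c(\|M\|_{\rm F}\sqrt{\beta h}+b_m)$. If $p\ge4$, then $\beta$ is constant. If $p<4$, then $\|M\|_{\rm F}\sqrt{\beta h}\le cm^{2/p}\sqrt h\le cb_m$. This proves \eqref{eq:unif2}.
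\end{proof}

We can now compare $Q$ with $D$, uniformly over all feasible subspaces.

\begin{lemma}\label{lem:basic}
For every feasible $Y$,
\begin{align}\label{eq:basic}
\tfrac12D(Y)\le Q(Y)-Q(\bar Z)-\sigma^2(\nu(Y)-\bar\nu)+\varepsilon_m(Y),
\end{align}
where $\varepsilon_m(Y):=2(w(Y)^\top\xi)^2+|W(\Pi(Y)-\bar\Pi)|$. Under Assumption~\ref{as:noise}, $\sup_Y\varepsilon_m(Y)=o(m)$ with probability one. If Assumption~\ref{as:rate} also holds, then with probability one, $\varepsilon_m(Y)\le c\sigma^2(\Gamma(Y)\sqrt h+b_m)$ for all large $m$ and all feasible $Y$.
\end{lemma}
\begin{proof}
Since $u(\bar Z)=0$, \eqref{eq:QD} gives
\begin{align*}
Q(Y)-Q(\bar Z)=D(Y)+2\sqrt{D(Y)}\,w^\top\xi+\sigma^2(\nu(Y)-\bar\nu)+W(\Pi(Y)-\bar\Pi),
\end{align*}
where $w=w(Y)$. The inequality $2\sqrt D\,|w^\top\xi|\le D/2+2(w^\top\xi)^2$ yields \eqref{eq:basic}. Both $\Pi(Y)-\bar\Pi$ and $ww^\top$ belong to $\mathcal M_m$. Moreover, $\|ww^\top\|_{\rm F}\le1$ and $(w^\top\xi)^2\le\sigma^2+|W(ww^\top)|$. The bounds on $\varepsilon_m$ now follow from Lemma~\ref{lem:uniform} and $b_m\ge h\ge1$.
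\end{proof}

The main theorem is as follows.

\begin{theorem}[Strong consistency]\label{thm:main}
Under Assumptions~\ref{as:noise} and~\ref{as:structure}, the estimator \eqref{eq:estimator} satisfies $D(Z)=o(m)$ with probability one. If Assumption~\ref{as:signal} also holds, then
\begin{align}\label{eq:consistent}
\lim_{m\to\infty}ZZ^\top=\bar Z\bar Z^\top\ \text{with probability one}.
\end{align}
\end{theorem}
\begin{proof}
Let $\sigma=1$, $\nu:=\nu(Z)$, and $\bar W:=W(\bar\Pi)$. Then $Q(\bar Z)=\bar\nu+\bar W\le\|\xi\|^2$ and $J(\bar Z)=1+(\bar W-h)/(\bar\nu+h)$. By \eqref{eq:estimator}, $Q(Z)\le(1+m^{-1})(\nu+h)J(\bar Z)$. In particular, $Z$ is feasible, and \eqref{eq:basic} gives
\begin{align}\label{eq:key}
\tfrac12D(Z)\le\frac{(\nu-\bar\nu)\bar W}{\bar\nu+h}+\frac{(\bar\nu-\nu)h}{\bar\nu+h}+\frac{\nu+h}{m}J(\bar Z)+\varepsilon_m(Z).
\end{align}
The second term on the right is at most $h$, and the last term is $o(m)$.

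Under Assumption~\ref{as:structure}(a), we have $|\nu-\bar\nu|\le\kappa(\bar\nu+h)$. The first term is then at most $\kappa|\bar W|$, which is $o(m)$ because $\bar\Pi\in\mathcal M_m$. The third term is at most $\kappa\|\xi\|^2/m=O(1)$.

Under Assumption~\ref{as:structure}(b), $\bar\Pi$ is block diagonal. Its $i$th block $\bar\Pi_i$ is the projector onto $\Ra(F_i^\top\bar Z)$, which does not depend on $m$. Thus $\bar W$ is the sum of the variables $\xi_i^\top\bar\Pi_i\xi_i-\tr\bar\Pi_i$ over the indices $i\le m$ with $\bar\Pi_i\ne0$, and there are at most $\bar\nu$ such indices. These variables are independent and centered, and their absolute values are stochastically dominated by the integrable variable $\varrho^2+s$. Such a sequence obeys the strong law of large numbers~\cite[Theorem~2.19]{HH1980}. Hence $\bar W=o(\bar\nu)$ if infinitely many $\bar\Pi_i$ are nonzero. Otherwise $\bar W$ is eventually constant, while $h\to\infty$. In both cases $\bar W/(\bar\nu+h)\to0$. Since $\nu,\bar\nu\le mq$, the first term is again $o(m)$ and the third is $O(1)$.

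Thus $D(Z)=o(m)$. Under Assumption~\ref{as:signal}, this forces $\theta(Z)<\epsilon$ for all large $m$, for each $\epsilon>0$.
\end{proof}

More moments give a bound that adapts to the structure through $\Gamma$.

\begin{theorem}\label{thm:rate}
Under Assumptions~\ref{as:noise}, \ref{as:structure}(a), and~\ref{as:rate}, with probability one, for all large $m$,
\begin{align}\label{eq:rate}
D(Z)\le c\sigma^2\bigl(\Gamma(Z)\sqrt{\log m}+b_m\bigr).
\end{align}
Consequently, \eqref{eq:consistent} holds if $\inf_{\theta(Y)\ge\epsilon}D(Y)/(\Gamma(Y)\sqrt{\log m}+b_m)\to\infty$ for every $\epsilon>0$.
\end{theorem}
\begin{proof}
We use \eqref{eq:key} again. Its last three terms are eventually at most $c(\Gamma(Z)\sqrt h+b_m)$. By \eqref{eq:unif2}, $|\bar W|\le c(\sqrt{\bar\nu h}+b_m)$. By \eqref{eq:Gamma} and Assumption~\ref{as:structure}(a), $|\nu-\bar\nu|$ is bounded by both $\Gamma(Z)^2$ and $\kappa(\bar\nu+h)$, and hence by their geometric mean. The first term of \eqref{eq:key} is therefore at most
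\begin{align*}
c\,\frac{\Gamma(Z)\sqrt{\kappa(\bar\nu+h)}\sqrt{\bar\nu h}}{\bar\nu+h}+c\kappa b_m\le c\,\Gamma(Z)\sqrt{\kappa h}+c\kappa b_m.
\end{align*}
This proves \eqref{eq:rate}. Under the stated condition, \eqref{eq:rate} excludes $\theta(Z)\ge\epsilon$ for large $m$.
\end{proof}

In terms of the eigenvalue $\lambda_m$, the two theorems read as follows.

\begin{corollary}\label{cor:eigen}
Let Assumption~\ref{as:noise} hold, and let $\|\F\|$ be bounded in $m$.
\begin{itemize}
\item[\rm(i)] Under Assumption~\ref{as:structure}, \eqref{eq:consistent} holds if $\liminf\lambda_m/m>0$.
\item[\rm(ii)] Under Assumptions~\ref{as:structure}(a) and~\ref{as:rate}, \eqref{eq:consistent} holds if $\lambda_m/(\sqrt{m\log m}+b_m)\to\infty$. For $p>4$ and for Gaussian noise, this condition is $\lambda_m/\sqrt{m\log m}\to\infty$.
\item[\rm(iii)] Let Assumption~\ref{as:rate} hold. Suppose that $\nu(Y)\le\bar\nu$ for feasible $Y$ and that $\|T_{\bar Z}^\dagger\|$ is bounded, as is true for the structure of Theorem~\ref{thm:aishima}. Then, with probability one,
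\begin{align*}
\theta(Z)=O\left(\frac{\sqrt{m\log m}}{\lambda_m}+\sqrt{\frac{b_m}{\lambda_m}}\right).
\end{align*}
\end{itemize}
\end{corollary}
\begin{proof}
Parts (i) and (ii) follow from \eqref{eq:Gamma}, \eqref{eq:Dlambda}, and the two theorems. For (iii), use principal vectors to choose the basis $Z$ with $\|Z-\bar Z\|\le\sqrt2\,\theta(Z)$. Since $T_Z(I-\Pi(Z))=0$,
\begin{align*}
\bar\Pi(I-\Pi(Z))=T_{\bar Z}^\dagger(T_{\bar Z}-T_Z)(I-\Pi(Z)).
\end{align*}
This matrix has norm at most $c\theta(Z)$ and rank at most $mq$. Hence
\begin{align*}
\Gamma(Z)^2=2\|\bar\Pi(I-\Pi(Z))\|_{\rm F}^2+\nu(Z)-\bar\nu\le cm\theta(Z)^2.
\end{align*}
Now \eqref{eq:Dlambda} and \eqref{eq:rate} give $\lambda_m\theta(Z)^2\le c(\sqrt{mh}\,\theta(Z)+b_m)$. Solving this quadratic inequality proves (iii).
\end{proof}

Part (ii) reaches the best power of $m$ allowed by \eqref{eq:shklyar}, but for general structures and with collinearity. In Shklyar's model with $p\le4$, his condition remains better by logarithmic factors. For $p>4$, part (ii) covers $\lambda_m=(m\log m\log\log m)^{1/2}$, which \eqref{eq:shklyar} does not.

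We next return from subspaces to solutions. Let $X_{\min}$ be the minimal norm solution of $\bar AX=\bar B$, and let $\bar\Phi$ be the orthogonal projector onto $\Nu(\bar A)$.

\begin{corollary}\label{cor:set}
Suppose that \eqref{eq:consistent} holds. With probability one, for all large $m$, $\mathcal X(Z)=\{X^*+\Phi L\mid L\in\R^{n\times\ell}\}$, where $X^*$ is its minimal norm element and $\Phi$ is an orthogonal projector of rank $n-r$. Moreover,
\begin{align*}
\|X^*-X_{\min}\|+\|\Phi-\bar\Phi\|=O(\theta(Z))\to0.
\end{align*}
\end{corollary}
\begin{proof}
Let $Z_1$ and $Z_2$ be the first $n$ and the last $\ell$ rows of $Z$, and put $H_{ij}:=Z_iZ_j^\top$. Since $\mathcal X(\bar Z)$ is nonempty, $H_{22}$ is nonsingular at $Z=\bar Z$, and hence for large $m$. Then $\mathcal X(Z)=\{-Z_1M\mid Z_2M=I_\ell\}$. As $Z_1$ is an isometry on $\Nu(Z_2)$, this set has the stated form with
\begin{align*}
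X^*=-Z_1Z_2^\dagger=-H_{12}H_{22}^{-1},\qquad
\Phi=Z_1(I-Z_2^\dagger Z_2)Z_1^\top=H_{11}-H_{12}H_{22}^{-1}H_{21}.
\end{align*}
From $Z_1^\top Z_1=I-Z_2^\top Z_2$ we get $\Phi X^*=0$, so $X^*$ has minimal norm. Both expressions are smooth functions of $ZZ^\top$ near $\bar Z\bar Z^\top$, where they equal $X_{\min}$ and $\bar\Phi$.
\end{proof}

\subsection{The TLS solution without normalization}
By \eqref{eq:basic}, the function $Q$ favors subspaces with few degrees of freedom. Let $\gamma_m\ge0$ be the maximum of $\bar\nu-\nu(Y)$ over feasible $Y$. When this loss is small, no normalization is needed.

\begin{theorem}\label{thm:plain}
Theorem~\ref{thm:main} holds for $Z_{\rm tls}$ with Assumption~\ref{as:structure} replaced by $\gamma_m=o(m)$. Theorem~\ref{thm:rate} holds for $Z_{\rm tls}$ with Assumption~\ref{as:structure}(a) replaced by $\gamma_m=O(b_m)$. Moreover, $\gamma_m$ is bounded in each of the following cases:
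\begin{itemize}
\item[\rm(i)] the covariance of $\vc(E)$ is nonsingular;
\item[\rm(ii)] $\F$ is row-wise and $F_i\in\{0,F\}$ for one matrix $F$;
\item[\rm(iii)] $\F$ is the Hankel structure.
\end{itemize}
\end{theorem}
\begin{proof}
Since $Q(Z_{\rm tls})\le Q(\bar Z)$, Lemma~\ref{lem:basic} gives $D(Z_{\rm tls})/2\le\sigma^2\gamma_m+\varepsilon_m(Z_{\rm tls})$. This proves the first two claims.

In case (i), $\F$ is onto, so $\nu\equiv mq$. In case (ii), $\nu(Y)=m'(q-\dim(\Ra(Y)\cap\Nu(F^\top)))$, where $m'$ is the number of noisy rows. If $Y$ is feasible and $y\in\Ra(Y)\cap\Nu(F^\top)$, then $\bar Cy=\F(u(Y))y=0$, so $y\in\Ra(\bar Z)\cap\Nu(F^\top)$. Hence $\nu(Y)\ge\bar\nu$. In case (iii), the matrix of $\eta\mapsto\F(\eta)y$ is in echelon form with $m$ nonzero rows for each $y\ne0$. Thus $m\le\nu(Y)\le m+d-1$.
\end{proof}

Case (ii) settles the combination of exact rows, exact columns, and collinearity for the usual constrained TLS estimator. For a general pattern of exact entries, however, that estimator can fail.

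\begin{proposition}\label{prop:counter}
Let $n=\ell=r=1$, and let $\xi_i$ be independent standard Gaussian vectors in $\R^2$. For odd $i$, let the $i$th row of $\bar C$ be $(1/2,1/2)$ and $F_i=I_2$. For even $i$, let it be $(0,0)$ and $F_i={\rm diag}(1,0)$. Then $X=1$, and $m^{-1}\bar G$ converges to a matrix of rank one. With probability one, $\mathcal X(Z_{\rm tls})=\{0\}$ for all large $m$, whereas $X^*\to1$.
\end{proposition}
\begin{proof}
We have $\bar A=\bar B$, and every entry of $m^{-1}\bar G$ tends to $1/8$. Let $(A_i,B_i)$ be the $i$th row of $C$, so that $B_i=0$ for even $i$. For a unit vector $y=(y_1,y_2)^\top$,
\begin{align*}
Q(y)=\sum_{i\ {\rm odd}}(A_iy_1+B_iy_2)^2+1_{\{y_1\ne0\}}\sum_{i\ {\rm even}}A_i^2.
\end{align*}
By the strong law, $2Q(y)/m\to(y_1+y_2)^2/4+1+1_{\{y_1\ne0\}}$ uniformly in $y$. The limit is $5/4$ if $y_1=0$ and at least $2$ otherwise. Hence $Z_{\rm tls}=(0,\pm1)^\top$ for large $m$. The convergence of $X^*$ follows from Corollaries~\ref{cor:eigen}(i) and~\ref{cor:set}.
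\end{proof}

\subsection{Sharpness in the Gaussian case}
We finally show that the order $\Gamma\sqrt{\log m}+\log m$ in \eqref{eq:rate} is exactly what is needed to distinguish two subspaces. Let $\xi$ be Gaussian and drawn independently for each $m$, as Assumption~\ref{as:rate}(ii) permits. Fix any sequence of maps $\F$ and any $Y_0,Y_1\in\mathcal S$ such that, for all large $m$,
\begin{align*}
\nu(Y_0)=\nu(Y_1),\qquad\Gamma_m:=\|\Pi(Y_0)-\Pi(Y_1)\|_{\rm F}>0.
\end{align*}
For $j\in\{0,1\}$ and $\alpha>0$, we say that a sequence of matrices $\bar C$ has \emph{type} $(j,\alpha)$ if, for all large $m$,
\begin{align*}
\bar CY_j=0,\qquad D(Y_{1-j})\ge\alpha\sigma^2(\Gamma_m\sqrt h+h).
\end{align*}
In this definition, the rank of $\bar C$ may be smaller than $r$. A \emph{rule} is a sequence of measurable functions $\psi_m(C)\in\{0,1\}$. The proof below uses mixtures over random signs, a classical device in minimax testing~\cite{IS2003}.

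\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[\rm(i)] There is an $\alpha$, depending only on $d$, with the following property. For every sequence of type $(j,\alpha)$, the rule that selects the smaller of $J(Y_0)$ and $J(Y_1)$ equals $j$ for all large $m$ with probability one.
\item[\rm(ii)] For every rule, even one that knows $\sigma$, there are $j$ and a sequence of type $(j,1/4)$ such that $\psi_m\ne j$ infinitely often with probability one.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\sigma=1$. The only property of $\bar Z$ used in Lemma~\ref{lem:basic} is $\bar C\bar Z=0$, so that lemma applies with $\bar Z=Y_j$. If $Y_{1-j}$ is not feasible, then $J(Y_{1-j})=\infty$. Otherwise, eventually $Q(Y_{1-j})-Q(Y_j)\ge(\alpha/2-c)(\Gamma_m\sqrt h+h)$. As the denominators in $J$ are equal, (i) follows.

For (ii), fix a large $m$, and put $\delta:=(\Gamma_m\sqrt h+h)/4$ and $\mathcal K_j:=\Nu(T_{Y_j})$. If $x\in\mathcal K_j$ and $\bar C:=\F(x)$, then $\bar CY_j=0$ and $D(Y_{1-j})={\rm dist}(x,\mathcal K_{1-j})^2$. The data $C=\F(x+\xi)$ are a function of $x+\xi$. The spaces $\mathcal K_0$ and $\mathcal K_1$ have equal dimension. They have orthonormal bases of principal vectors $(v_{0i})$ and $(v_{1i})$, with principal angles $\varphi_i\in[0,\pi/2]$. The spaces ${\rm span}(v_{0i},v_{1i})$ are mutually orthogonal, and
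\begin{align*}
\Gamma_m^2=2\sum_i\sin^2\varphi_i,\qquad
{\rm dist}\Bigl(\sum_it_iv_{ji},\mathcal K_{1-j}\Bigr)^2=\sum_it_i^2\sin^2\varphi_i.
\end{align*}
We construct finitely supported distributions of $x$ on $\mathcal K_0$ and on $\mathcal K_1$ for which this squared distance equals $\delta$. We also show that the Kullback--Leibler divergence ${\rm KL}$ between the two resulting laws of $x+\xi$ is at most $h$.

Suppose first that $\Gamma_m\le\sqrt h$, so that $\delta\le h/2$. Choose $i$ with $\varphi_i>0$, and take $x=\tau v_{ji}$ with $\tau^2=\delta/\sin^2\varphi_i$. Then ${\rm KL}=\tau^2(1-\cos\varphi_i)\le\delta\le h$.

Suppose next that $\Gamma_m>\sqrt h$, so that $\delta\le\Gamma_m\sqrt h/2$. Take $x=\tau\sum_i\pm v_{ji}$ with independent uniform signs and $\tau^2=2\delta/\Gamma_m^2\le1$. The density of $x+\xi$ with respect to the standard Gaussian law is $\prod_if_{ji}$, where
\begin{align*}
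f_{ji}(z):=e^{-\tau^2/2}\cosh(\tau v_{ji}^\top z)\ge e^{-1/2}.
\end{align*}
Under the standard Gaussian law, $\Ex f_{ji}^2=\cosh\tau^2$ and $\Ex f_{0i}f_{1i}=\cosh(\tau^2\cos\varphi_i)$. The power series of $\cosh$ and the inequality $1-\cos^{2l}\varphi\le l\sin^2\varphi$ give $\cosh t-\cosh(t\cos\varphi)\le(t/2)\sinh t\,\sin^2\varphi$. The divergence is additive over the orthogonal spaces, and each summand is at most the corresponding $\chi^2$ divergence. Therefore
\begin{align*}
{\rm KL}\le\sum_i\Ex\frac{(f_{0i}-f_{1i})^2}{f_{1i}}
\le e^{1/2}\tau^2\sinh(\tau^2)\sum_i\sin^2\varphi_i
\le\tau^4\Gamma_m^2=\frac{4\delta^2}{\Gamma_m^2}\le h,
\end{align*}
where we used $\sinh t\le t\sinh1$ on $[0,1]$ and $e^{1/2}\sinh1<2$.

By the Bretagnolle--Huber inequality~\cite[Lemma~2.6]{Tsybakov2009}, the two error probabilities of any test between these laws add up to at least $e^{-{\rm KL}}/2\ge1/(2m)$. For each $m$ and $j$, choose a point $x$ of the support that maximizes the probability of $\psi_m\ne j$. This gives one sequence of type $(0,1/4)$ and one of type $(1,1/4)$. For at least one of them, $\sum_m\Pb(\psi_m\ne j)=\infty$. The events are independent, so the second Borel--Cantelli lemma proves (ii).
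\end{proof}

For example, let $n=\ell=r=1$ and $F_i=I_2$. Let $Y_0$ and $Y_1$ have nonzero second entries and form an angle $\varphi$. Then $\Gamma_m=\sqrt{2m}\sin\varphi$. A sequence of type $(j,1/4)$ has rank exactly one and $D(Y_{1-j})=\lambda_m\sin^2\varphi$, so that
\begin{align*}
\lambda_m\ge\frac{\sigma^2\sqrt{2m\log m}}{4\sin\varphi}.
\end{align*}
An estimator yields a rule by choosing the nearer of the two subspaces, and $\varphi$ may be arbitrarily small. Hence no estimator allows the condition $\lambda_m/\sqrt{m\log m}\to\infty$ in the Gaussian case of Corollary~\ref{cor:eigen}(ii) to be replaced by a constant lower bound on this ratio. This argument uses independent samples for different $m$. We do not claim that the logarithm is optimal when independent rows are appended to a single sample.

\section{Conclusion}\label{sec:conclusion}
Theorem~\ref{thm:main} extends the strong consistency of the solution set from isotropic errors with exact rows to arbitrary linear error structures, still under second moments. The usual TLS solution remains consistent when few degrees of freedom can be lost (Theorem~\ref{thm:plain}), but Proposition~\ref{prop:counter} shows that the normalization cannot be dropped in general. Theorems~\ref{thm:rate} and~\ref{thm:lower} determine, for Gaussian noise, how far apart two subspaces must be for the data to separate them. All the upper bounds come from one fact: the projectors in the objective function have a net of polynomial size, regardless of conditioning. We have taken the rank and the structure as known, and the problem \eqref{eq:estimator} is nonconvex in general. Choosing the rank from the data and computing the estimator efficiently remain to be studied.

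\end{document}
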